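# The Approximation Threshold for Normalized Hierarchical Clustering of Embedding Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well the normalized Moseley–Wang (MW) and Cohen-Addad et al. (CKMM) objectives can be approximated on vector data, under cosine similarity and squared Euclidean distance. These objectives were proposed by Naumov, Yaroslavtsev and Avdiukhin (AAAI'21) and score a hierarchy by its advantage over a random tree.

We identify an absolute constant $\rho$, defined by a Gaussian variational problem, with $0.22<\rho<0.36$. For $n\ge C_\varepsilon d$ vectors in $\mathbb R^d$, a new algorithm P&C gives a $(\rho-\varepsilon)$-approximation in time $O_\varepsilon(nd)+d^{O_\varepsilon(1)}$. Under the Exponential Time Hypothesis, no polynomial-time algorithm gives a $(\rho+\varepsilon)$-approximation. To our knowledge, no constant-factor guarantee was previously known for these objectives.

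## 1 Introduction

Hierarchical clustering (HC) is a standard way to organize large collections of embedding vectors. Following Dasgupta (2016), a hierarchy is often evaluated by the similarity-based objective of Moseley and Wang (2017) or the distance-based objective of Cohen-Addad et al. (2019). A line of work starting with Charikar et al. (2019) has reached ratios of $0.585$ for MW (Alon et al., 2020) and $0.74$ for CKMM (Naumov et al., 2021). No matching hardness is known for either.

On embeddings these guarantees say little. Naumov et al. (2021) found that a random tree already attains 85–97% of the optimum on image and text data. They therefore compared algorithms by their advantage over a random tree. Their heuristic B++&C, based on imbalanced bisection, performed best, and they asked for approximation guarantees for imbalanced bisection.

The approximation schemes for dense instances (Vainstein et al., 2021) and metric instances (Azar and Vainstein, 2023) do not control the advantage either. Their error is a constant fraction of the objective, while the best advantage can be an $O(1/d)$ fraction of it.

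In this paper we ask what fraction of the best advantage an efficient algorithm can guarantee, and whether scalable algorithms must settle for less. We find the exact threshold and show that it can be reached in time linear in the number of points.

The closest earlier results concern other problems. Khot and Naor (2009, 2013) found Unique Games thresholds for flat kernel clustering with a fixed comparison matrix. In HC that matrix depends on the cluster sizes, so the problem behaves like one with global cardinality constraints. For such problems Raghavendra and Tan (2012) gave a rounding method, which we use. They also explained why the Unique Games reductions of Raghavendra (2008) do not give matching hardness. Ghoshal and Lee (2023) obtained hardness from Small-Set Expansion, with a multiplicative loss.

### 1.1 Preliminaries

**Distances and similarities.** For $v_1,\dots,v_n\in\mathbb R^d$ we use the distances $d_{ij}=|v_i-v_j|^2$ and the cosine similarities $w_{ij}=\frac12+\frac{\langle v_i,v_j\rangle}{2|v_i||v_j|}$. Throughout, $|\cdot|$ is the Euclidean or Frobenius norm and $\|\cdot\|$ is the operator norm.

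**Objectives for HC.** For a binary tree $\mathcal T$ on the points, let $|\mathrm{LCA}(i,j)|$ be the size of the smallest cluster containing $i$ and $j$. The CKMM and MW objectives, both maximized, are
$$Q_C(\mathcal T)=\sum_{i<j}d_{ij}|\mathrm{LCA}(i,j)|,\qquad Q_M(\mathcal T)=\sum_{i<j}w_{ij}\big(n-|\mathrm{LCA}(i,j)|\big).$$

**Normalized objectives.** Let $\mathcal T_R$ be a binary tree with randomly permuted leaves. Every pair then has $\mathbb E|\mathrm{LCA}|=\frac23(n+1)$. The normalized objective is $Q(\mathcal T)-\mathbb E\,Q(\mathcal T_R)$ divided by a quantity independent of $\mathcal T$. For approximation ratios it therefore suffices to study
$$\mathrm{Adv}(\mathcal T)=Q_C(\mathcal T)-\mathbb E\,Q_C(\mathcal T_R),\qquad \mathrm{Adv}^*=\max_{\mathcal T}\mathrm{Adv}(\mathcal T).$$
For unit vectors $w_{ij}=1-d_{ij}/4$, and $\sum_{i<j}|\mathrm{LCA}(i,j)|$ is the same for all binary trees. So the MW advantage equals $\frac14\mathrm{Adv}$ for the rescaled vectors. Our algorithm accepts arbitrary vectors and our hard instances consist of unit vectors, so both results cover both objectives.

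**The regime.** We assume that $n$ is at least a large constant times $d$. Some such assumption is needed for the vector structure to matter. When $d=n$, the Gram matrices $I+\lambda W$ realize arbitrary weights $W$ up to an affine change. Running times count arithmetic operations.

### 1.2 Our Contributions

**New algorithm P&C.** In Section 2 we define the constant $\rho$ and give a $(\rho-\varepsilon)$-approximation. The algorithm learns a random projection to constant dimension from $O_\varepsilon(d)$ sampled points and then clusters the projected data.

**Matching hardness.** In Section 3 we rule out ratio $\rho+\varepsilon$ under the Exponential Time Hypothesis (ETH). The main new ingredient is a reduction from the Best Separable State problem that handles cluster sizes with no loss in the ratio.

**Explicit bounds.** In Section 4 we show that $\frac8{8+9\pi}\le\rho\le\frac9{8\pi}$, and that beating $\frac9{8\pi}$ is NP-hard. We do not have a closed form for $\rho$.

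**A guarantee for imbalanced bisection.** Also in Section 4, we show that one optimal imbalanced cut gains a constant fraction of $\mathrm{Adv}^*$, while perfectly balanced trees may gain only an $O(1/d)$ fraction.

## 2 Project and Conquer

**A moment formulation.** An *instance* $X=(v,a)$ consists of a finite-dimensional random vector $v$ and a real random variable $a$ on one probability space. Both are integrable with mean zero. A point set gives an instance as follows: center the points, let $v$ be a uniformly random one, and put $a=\mathbb E|v|^2-|v|^2$.

A *hierarchy* $(\tau,f)$ consists of a binary tree $\tau$ with leaves $1,\dots,k$ and random variables $f_1,\dots,f_k\ge0$ with sum $1$. These assign each point fractionally to the leaves. The *moments* of the hierarchy are
$$q_\ell=\mathbb E f_\ell,\qquad m_\ell=\mathbb E[f_\ell v],\qquad b_\ell=\mathbb E[f_\ell a].$$
For a set $C$ of leaves, $q(C)$ and $m(C)$ denote the sums over $C$. Let $B_{\ell\ell'}=1-q(\mathrm{LCA}(\ell,\ell'))$ for $\ell\ne\ell'$, and let $B_{\ell\ell}=1-\frac23q_\ell$. The *value* of the hierarchy is
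$$\Phi_\tau(q,m,b)=\sum_{\ell,\ell'}B_{\ell\ell'}\langle m_\ell,m_{\ell'}\rangle+\sum_{\ell,\ell'}B_{\ell\ell'}\,b_\ell\, q_{\ell'}.$$
We call these sums the *quadratic* and *linear* parts. Let $\mathrm{OPT}_k(X)$ be the best value with $k$ leaves, and $\mathrm{OPT}(X)=\sup_k\mathrm{OPT}_k(X)$. For point sets, $\mathrm{Adv}^*=(1-o(1))\,n^3\,\mathrm{OPT}(X)$ as $n/d\to\infty$ (Appendix A).

**The threshold.** The constant $\rho$ measures the value that a mixture can lose when its components are replaced by Gaussians.

**Definition 2.1.** A *template* $\mathcal X$ has a random *type* $i$ from a finite set. Each type has a number $a_i$, a vector $u_i\in\mathbb R^p$, and a finitely supported mean-zero random vector $\xi_i\in\mathbb R^p$ with covariance $\Sigma_i$. We require $\mathbb E_ia_i=0$ and $\mathbb E_iu_i=0$. The template defines the following instances, all with $a=a_i$:

- $\mathcal X^0$ has $v=(u_i,\xi_i)$.
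- For $R\ge1$, $\mathcal X^R$ has $v=(u_i,\gamma_{i,1},\dots,\gamma_{i,R})$, where the $\gamma_{i,r}$ are independent $\mathcal N(0,\Sigma_i)$ vectors.

Let $\mathrm{GOPT}(\mathcal X)=\sup_{R\ge1}\mathrm{OPT}(\mathcal X^R)$ and
$$\rho=\inf_{\mathcal X:\ \mathrm{OPT}(\mathcal X^0)>0}\ \frac{\mathrm{GOPT}(\mathcal X)}{\mathrm{OPT}(\mathcal X^0)}.$$

For a subspace $S$ with orthogonal projection $P_S$, write $X_S=(P_Sv,a)$.

> **Algorithm 1: Project and Conquer (P&C)**
>
> **Parameters:** number of leaves $k$, accuracy $\eta$, sample size $n'=O_{k,\eta}(d)$, and $R=k^2$.
> **Input:** $n$ vectors in $\mathbb R^d$, with instance $X=(v,a)$.
> **Output:** a binary tree on the vectors.
>
> 1. Let $\varphi=\frac13\big(1+\frac{|v|}{\mathbb E|v|}+\frac{|a|}{\mathbb E|a|}\big)$, reading $0/0$ as $1$. Sample $n'$ points with probabilities proportional to $\varphi$ and weight them by $1/\varphi$. Normalize the weights and recenter to get an instance $\hat X$.
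> 2. For each $k$-leaf tree $\tau$ and each $q$ in an $\eta$-net of the simplex, solve a Lasserre relaxation for the best assignment of $\hat X$ with leaf masses near $q$. Condition it to have low correlation (Lemma B.2), and keep the best solution.
> 3. Let $p_i\in\mathbb R^k$ be the label distribution of point $i$. Factor the covariance of the label indicators of $i$ and $j$ as $U_i^\top U_j$. Averaging over $\hat X$, put $z_\ell=\mathbb E_i[p_{i\ell}v_i]$ and $Z_\ell=\mathbb E_i[v_i(U_ie_\ell)^\top]$.
> 4. Draw standard Gaussian vectors $g_1,\dots,g_R$. Let $S$ be the span of all $z_\ell$ and $Z_\ell g_r$.
> 5. Find a nearly optimal $k$-leaf hierarchy for $X_S$ (Lemma B.5).
> 6. Assign the points to its leaves independently according to $f$, and build a random tree inside each leaf.

**Theorem 2.2** (Proof in Appendix B). *For every $\varepsilon>0$ there are parameters and a constant $C_\varepsilon$ such that, on any $n\ge C_\varepsilon d$ vectors in $\mathbb R^d$, Algorithm 1 runs in time $O_\varepsilon(nd)+d^{O_\varepsilon(1)}$ and returns a tree with $\mathbb E\,\mathrm{Adv}(\mathcal T)\ge(\rho-\varepsilon)\,\mathrm{Adv}^*$.*

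The dependence on $\varepsilon$ is large, and we have not optimized it.

## 3 Matching Hardness for the Normalized Objectives

The reduction hides a nearly extremal template in a high-dimensional point set. If the input formula is satisfiable, some projection of the points recovers the value of $\mathcal X^0$. Otherwise every hierarchy with few leaves sees, approximately, an instance $\mathcal X^R$.

The second statement concerns the distribution of the whole point set. It therefore controls cluster sizes and cluster means together, which a reduction built from local gadgets does not.

**Theorem 3.1** (Proof in Appendix C). *Fix $\varepsilon,C>0$. Suppose that a polynomial-time algorithm returns a tree with $\mathrm{Adv}(\mathcal T)\ge(\rho+\varepsilon)\,\mathrm{Adv}^*$ on every list of $n\ge d^C$ unit vectors in $\mathbb R^d$. Then 3-SAT with $\nu$ clauses can be solved in time $2^{\tilde O(\sqrt\nu)}$, contradicting ETH. A randomized algorithm with this guarantee in expectation contradicts randomized ETH.*

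## 4 Explicit Bounds and Imbalanced Bisection

**Theorem 4.1** (Proof in Appendix D). *We have $\frac8{8+9\pi}\le\rho\le\frac9{8\pi}$. On the inputs of Theorem 3.1, ratio $\frac9{8\pi}+\varepsilon$ is NP-hard.*

The upper bound uses the recently proved propeller conjecture (OpenAI, 2026a; Heilman, 2026). The NP-hardness also uses the Unique Games Theorem (OpenAI, 2026b). Our other results use neither.

The next statement concerns the cut problem that B++&C solves heuristically.

**Proposition 4.2** (Proof in Appendix D). *For every $\delta\in(0,\frac12)$ there are $c_\delta,C_\delta>0$ with the following property. If $n\ge C_\delta d$, a maximum-distance cut with integer side sizes $(\frac12\pm\delta)n$, followed by random trees, has expected advantage at least $c_\delta\mathrm{Adv}^*$. In contrast, there are inputs with arbitrarily large $d$ and $n/d$ on which every perfectly balanced tree has advantage $O(\mathrm{Adv}^*/d)$.*

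The reason is that a perfectly balanced tree gains nothing from the linear part. This is consistent with the experiments of Naumov et al. (2021), where imbalance raises the normalized CKMM score on ImageNetV2 from $0.26$ to $0.83$.

## 5 Conclusion and Future Work

Under ETH, the normalized MW and CKMM objectives on embeddings share the approximation threshold $\rho$, and time linear in $n$ suffices to reach it. It remains open to evaluate $\rho$, to prove NP-hardness at $\rho$ itself, and to replace the Lasserre step by a practical one.

## References

- S. Aaronson, S. Beigi, A. Drucker, B. Fefferman, P. Shor. The power of unentanglement. *Theory of Computing*, 2009.
- N. Alon, Y. Azar, D. Vainstein. Hierarchical clustering: a 0.585 revenue approximation. *COLT*, 2020.
- Y. Azar, D. Vainstein. Multi layer peeling for linear arrangement and hierarchical clustering. *APPROX*, 2023.
- B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. *STOC*, 2012.
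- B. Barak, P. Raghavendra, D. Steurer. Rounding semidefinite programming hierarchies via global correlation. *FOCS*, 2011.
- J. Briët, O. Regev, R. Saket. Tight hardness of the non-commutative Grothendieck problem. *FOCS*, 2015.
- M. Charikar, V. Chatziafratis, R. Niazadeh. Hierarchical clustering better than average-linkage. *SODA*, 2019.
- V. Cohen-Addad, V. Kanade, F. Mallmann-Trenn, C. Mathieu. Hierarchical clustering: objective functions and algorithms. *JACM*, 2019.
- S. Dasgupta. A cost function for similarity-based hierarchical clustering. *STOC*, 2016.
- S. Ghoshal, E. Lee. On lifting integrality gaps to SSEH hardness for globally constrained CSPs. arXiv:2308.09667, 2023.
- A. Harrow, A. Montanaro. Testing product states, quantum Merlin-Arthur games and tensor optimization. *JACM*, 2013. arXiv:1001.0017.
- S. Heilman. On the propeller conjecture. arXiv:2610.32158, 2026.
- S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
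- S. Khot, A. Naor. Approximate kernel clustering. *Mathematika*, 2009.
- S. Khot, A. Naor. Sharp kernel clustering algorithms and their associated Grothendieck inequalities. *Random Structures & Algorithms*, 2013.
- A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.
- B. Moseley, J. Wang. Approximation bounds for hierarchical clustering: average linkage, bisecting k-means, and local search. *NIPS*, 2017.
- S. Naumov, G. Yaroslavtsev, D. Avdiukhin. Objective-based hierarchical clustering of deep embedding vectors. *AAAI*, 2021.
- D. Nualart, G. Peccati. Central limit theorems for sequences of multiple stochastic integrals. *Annals of Probability*, 2005.
- OpenAI. The Gaussian propeller bound in every dimension. Preprint, github.com/openai/math, 2026a.
- OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, 2026b.
- G. Peccati, C. Tudor. Gaussian limits for vector-valued multiple stochastic integrals. *Séminaire de Probabilités XXXVIII*, 2005.
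- P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? *STOC*, 2008.
- P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012. arXiv:1110.1064.
- P. Seymour, T. Zaslavsky. Averaging sets: a generalization of mean values and spherical designs. *Advances in Mathematics*, 1984.
- D. Vainstein, V. Chatziafratis, G. Citovsky, A. Rajagopalan, M. Mahdian, Y. Azar. Hierarchical clustering via sketches and hierarchical correlation clustering. *AISTATS*, 2021.

## A Extended Preliminaries

### A.1 Basic properties of the value

We measure errors against
$$N(X)=\|v\|_*^2+\mathbb E|a|,\qquad\text{where}\quad\|v\|_*=\max_{|\theta|=1}\mathbb E|\langle\theta,v\rangle|=\max_{-1\le y\le1}|\mathbb E[yv]|.$$
The last maximum is over random variables $y$.

**Random signs.** Choose a leaf $z$ with probability $q_z$. Give an independent uniform sign to each subtree hanging off the path from the root to $z$. For $\ell\ne z$ let $x_\ell$ be the sign of the subtree containing $\ell$, and let $x_z=\pm1/\sqrt3$ independently. Two distinct leaves share a subtree exactly when $z$ is outside their LCA. Hence
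$$B=\mathbb E[xx^\top]=\sum_{C\ne\text{root}}q(\mathrm{sibling}(C))\,\mathbf 1_C\mathbf 1_C^\top+\tfrac13\operatorname{diag}(q).\tag{1}$$
We use the following consequences throughout.

- The quadratic part equals $\mathbb E_x|\sum_\ell x_\ell m_\ell|^2$ and lies in $[0,\|v\|_*^2]$. The linear part is at most $\mathbb E|a|$ in absolute value. So $|\Phi|\le N(X)$.
- The quadratic part is convex in $m$ and additive over orthogonal components of $v$. Projecting $v$ never increases the value.
- For two instances on one probability space, the values of a hierarchy differ by at most
$$\|v-v'\|_*(\|v\|_*+\|v'\|_*)+\mathbb E|a-a'|.\tag{2}$$
- We have $q^\top Bq=\frac13$. Indeed, a split into masses $s,t$ contributes $\frac13((s+t)^3-s^3-t^3)$, and these terms telescope.

Splitting a leaf into two children, each with assignment $f_\ell/2$, preserves the value. This is because $\frac12(1-q_\ell)+\frac12(1-\frac13q_\ell)=1-\frac23q_\ell$. So $\mathrm{OPT}_k$ is nondecreasing in $k$.

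**The little Grothendieck inequality.** For a matrix $Z$ and a standard Gaussian vector $g$,
$$\mathbb E|Z^\top v|=\sqrt{\pi/2}\;\mathbb E|\langle Zg,v\rangle|\le\sqrt{\pi/2}\,|Z|\,\|v\|_*.$$
Taking $Z=I$ gives the first bound below. Duality gives the second, for every random vector $y$ with $|y|\le1$:
$$\mathbb E|v|\le\sqrt{\pi d/2}\,\|v\|_*,\qquad|\mathbb E[v\otimes y]|\le\sqrt{\pi/2}\,\|v\|_*.\tag{3}$$

**Moment bodies.** The moments $(q,m,b)$ of all $k$-leaf assignments form a compact convex set $K_k(X)$. Its support function is
$$\psi_X(\theta_1,\dots,\theta_k)=\mathbb E\max_\ell\langle\theta_\ell,(1,v,a)\rangle.$$
The Hausdorff distance between two such sets is $\max_{|\theta|\le1}|\psi_X(\theta)-\psi_{X'}(\theta)|$. When the moments have norm $O(1)$, the function $\Phi_\tau$ is $O_k(1)$-Lipschitz in any dimension.

In particular, suppose that instances of a fixed dimension converge in law with bounded second moments. Their support functions then converge uniformly on the unit ball, so $\mathrm{OPT}_k$ converges.

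### A.2 Auxiliary lemmas

**Lemma A.1.** *Fix $\delta\in(0,\frac12)$ and consider two-leaf hierarchies with $q_1=\frac12+\delta$. Put $\Psi=|m_1|^2+\delta b_1$. Then $\Phi\ge\frac23\Psi$ and $\max\Psi=\Omega_\delta(N(X))$. Moreover, $\mathrm{OPT}(X)\ge N(X)/144$.*

*Proof.* Since $m_2=-m_1$ and $b_2=-b_1$, we have $\Phi=\frac43|m_1|^2+\frac23\delta b_1\ge\frac23\Psi$.

For a random variable $y\in[-1,1]$ take $f_1=q_1\pm\frac{q_2}2(y-\mathbb Ey)\in[0,1]$, with the sign that makes $b_1\ge0$. The choices $y=\operatorname{sign}\langle\theta,v\rangle$ and $y=\operatorname{sign}a$ give
$$\max\Psi\ge\max\Big(\frac{q_2^2}4\|v\|_*^2,\ \frac{\delta q_2}2\,\mathbb E|a|\Big).$$
For $\delta=\frac14$ this is at least $N(X)/96$. ∎

The next construction follows the sketches of Vainstein et al. (2021). They bound the error by the total weight, whereas we need a bound in terms of $N(X)$.

**Lemma A.2.** *For every $\varepsilon>0$ there is $k$ such that $\mathrm{OPT}_k(X)\ge(1-\varepsilon)\mathrm{OPT}(X)$ for all instances $X$.*

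*Proof.* Fix a hierarchy and a large integer $L$, and put $\eta=1/L$. Split leaves until all have mass at most $\eta$. Call a node *heavy* if its mass exceeds $\eta$. A *twig* is a non-heavy child of a heavy node.

Fewer than $L$ heavy nodes have no heavy child, and fewer than $L$ have two. The remaining heavy nodes form at most $2L$ paths. Cut these paths into $O(L)$ *segments*, each carrying twigs of total mass at most $2\eta$. The twigs on a segment form a *group*, and every other twig is a group by itself.

Contract each twig to a leaf. On each segment, color the twigs independently and uniformly with $L$ colors. Merge each color class into one leaf, and hang these leaves along the segment in any order. The new hierarchy has $O(L^2)$ leaves. We index its matrix by the old leaves, which is allowed by bilinearity.

In either hierarchy, obtain $\tilde x$ from the sign vector $x$ in (1) by zeroing the group of $z$. Put $\tilde B=\mathbb E[\tilde x\tilde x^\top]$. Then $\mathbb E(x_\ell-\tilde x_\ell)^2\le2\eta$, and $B-\tilde B$ has entries of size at most $4\eta$. Apply (3) to $y=\sum_\ell f_\ell(x_\ell-\tilde x_\ell)$, viewed as a vector in $L^2$ of the sign space. It follows that replacing $B$ by $\tilde B$ changes the value by $O(\sqrt\eta)N(X)$.

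The entry $\tilde B_{\ell\ell'}$ is the probability that $z$ avoids the groups of $\ell$ and $\ell'$ and also their LCA. It is the same in both hierarchies, unless $\ell$ and $\ell'$ lie in different twigs that were merged. In that case it increases by the mass $\beta_s\le1$ below their segment $s$.

So the expected change in the linear part is at most $\eta\,\mathbb E|a|$ in absolute value. The expected change in the quadratic part is
$$\eta\sum_s\beta_s\Big(\Big|\sum_{U\text{ on }s}m(U)\Big|^2-\sum_{U\text{ on }s}|m(U)|^2\Big)\ge-\eta\sum_{\text{twigs }U}|m(U)|^2\ge-\eta\|v\|_*^2.$$
The last step follows by giving the twigs random signs. Some coloring therefore loses at most $O(\sqrt\eta)N(X)$, and Lemma A.1 finishes the proof. ∎

**Lemma A.3.** *Let $X$ be the instance of $n$ points in $\mathbb R^d$. Then $\mathrm{Adv}^*\le n^3\mathrm{OPT}(X)$. Step 6 of Algorithm 1 turns a $k$-leaf hierarchy of value $\Phi$ into a tree with*
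$$\mathbb E\,\mathrm{Adv}/n^3\ge\Phi-\big(2d/n+O_k(n^{-1/2})\big)N(X).$$

*Proof.* Let $\bar a=\mathbb E|v|^2$. First take an assignment with values in $\{0,1\}$, and write $B_{ij}$ for the entry of $B$ at the leaves of points $i$ and $j$. After random completion, $\mathbb E|\mathrm{LCA}(i,j)|/n$ is $1-B_{ij}$ for different leaves and $1-B_{ij}+\frac2{3n}$ for a common leaf. So, for independent uniform $i$ and $j$,
$$\frac{\mathbb E\,\mathrm{Adv}}{n^3}=\tfrac12\mathbb E_{ij}\big[d_{ij}(\tfrac13-B_{ij})\big]-\tfrac1{3n}\mathbb E_{ij}\big[d_{ij}\mathbf 1\{\text{different leaves}\}\big].$$
The first term equals $\Phi$, because $\frac12d_{ij}=\bar a-\frac12(a_i+a_j)-\langle v_i,v_j\rangle$ and $q^\top Bq=\frac13$. The subtracted term lies in $[0,\frac{2\bar a}{3n}]$. Taking $\tau=\mathcal T$ proves the first claim.

Next, $\operatorname{Var}|v|\le\mathbb E(|v|-\sqrt{\bar a})^2\le\mathbb E|a|$. With (3), this gives $\bar a\le2dN(X)$.

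Finally, round a fractional assignment independently. This preserves the moments in expectation and moves $q$ by $O_k(n^{-1/2})$ in expectation. The second claim follows because $\Phi_\tau$ is Lipschitz in $q$ and, for fixed $q$, convex in $(m,b)$. ∎

## B Analysis of Project and Conquer

### B.1 Notation and Proof Outline

Scale the input so that $N(X)=1$; the case $N(X)=0$ is trivial. Take $k$ from Lemma A.2, and then take $\eta$ small. In this appendix, $O(\cdot)$ may depend on $k$.

We view the Lasserre solution as a template $\mathcal X$ for which $\mathrm{OPT}(\mathcal X^0)$ is almost at least $\mathrm{OPT}(X)$. The Gaussian version keeps a $\rho$ fraction of this value by definition. We then show that the projected sample can simulate any hierarchy of the Gaussian version.

### B.2 Auxiliary lemmas

**Lemma B.1.** *For a large enough $n'=O_{k,\eta}(d)$, the following hold with probability at least $1-\eta$. The atoms of $\hat X$ have mass at most $4/n'$, we have $N(\hat X)=O(1)$, and $|\mathrm{OPT}_k(\hat X_S)-\mathrm{OPT}_k(X_S)|=O(\eta)$ for all subspaces $S$.*

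*Proof.* Let $y_1,\dots,y_{n'}$ be the sampled values of $(1,v,a)/\varphi$. By (3), $|y_j|=O(\sqrt d)$. With weights $1/(n'\varphi)$, the moment body of the sample has support function
$$\hat\psi(\theta)=\frac1{n'}\sum_j\max_\ell\langle\theta_\ell,y_j\rangle,$$
whose expectation is $\psi_X(\theta)$.

The maximum is a $1$-Lipschitz function on $\mathbb R^k$. Symmetrization and the vector contraction inequality (Maurer, 2016) therefore give, for independent signs $\epsilon_{j\ell}$,
$$\mathbb E\max_{|\theta|\le1}|\hat\psi-\psi_X|\le\frac{O(1)}{n'}\,\mathbb E\max_{|\theta|\le1}\sum_{j,\ell}\epsilon_{j\ell}\langle\theta_\ell,y_j\rangle=O\big(\sqrt{d/n'}\big).$$
So the two bodies are within Hausdorff distance $\eta$ with probability at least $1-\eta$.

The total weight and the two means of the sample are $\sum q_\ell$, $\sum m_\ell$ and $\sum b_\ell$. Normalizing and recentering thus move its body by $O(\eta)$. Projecting onto $S$ does not increase the distance. The other two claims follow from $\varphi\ge\frac13$ and $N=\max|m_1-m_2|^2+\max(b_1-b_2)$. ∎

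From now on we assume this event. The indices $i,j$ are independent draws from $\hat X$.

**Lemma B.2.** *Step 2 can be implemented in time $d^{O_{k,\eta}(1)}$ so that its output satisfies*
$$|\mathbb E_ip_{i\ell}-q_\ell|\le2\eta,\qquad\mathbb E_{ij}\|U_i^\top U_j\|\le\eta^3,\qquad\Phi_\tau\big(q,(z_\ell,Z_\ell)_\ell,b\big)\ge\mathrm{OPT}_k(\hat X)-O(\eta),$$
*where $b_\ell=\mathbb E_i[p_{i\ell}a_i]$.*

*Proof.* For fixed $\tau$ and $q$, the value is a quadratic polynomial in the label indicators. Maximize it over the Lasserre relaxation of level $T+2$. Require the expected leaf masses to be within $2\eta$ of $q$ after every conditioning on at most $T$ labels. The objective of a solution is $\Phi_\tau(q,(z_\ell,Z_\ell)_\ell,b)$, which is $O(1)$ in absolute value by (3).

Take an optimal $k$-leaf hierarchy of $\hat X$ and the net point $q$ nearest to its masses. Round the hierarchy independently. By convexity, the expected objective is at least $\mathrm{OPT}_k(\hat X)-O(\eta)$. By Chebyshev's inequality, the result is feasible with probability at least $1-\eta$ when $n'$ is large. So one of the relaxations has value at least $\mathrm{OPT}_k(\hat X)-O(\eta)$.

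We now use the conditioning lemma (Raghavendra and Tan, 2012, Lemma 4.5; see also Barak et al., 2011). For some $t\le T$, conditioning on the labels of $t$ random points leaves expected mutual information at most $\log k/(T-1)$ between the labels of $i$ and $j$.

Take $T$ large. By the inequalities of Pinsker and Markov, the correlation bound then holds with probability at least $1-\eta$. Conditioning preserves the bounded objective in expectation. So some conditioning meets all three requirements, and we find it by enumeration. ∎

**The template.** Its types are the points of $\hat X$, with their weights and their numbers $a_i$. Let $P_0$ and $P_1$ be the projections onto the spans of the $z_\ell$ and of the $Z_\ell$. Both have rank at most $k$. Put
$$C_i=U_i^\top U_i=\operatorname{diag}(p_i)-p_ip_i^\top,\qquad A_i=U_i(C_i+\eta I)^{-1}.$$
Draw a label $\omega\sim p_i$ and an independent uniform $\zeta\in\{\pm1\}^k$, and define
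$$y_i=e_\omega-p_i+\sqrt\eta\,\zeta,\qquad u_i=P_0v_i,\qquad\xi_i=P_1(v_i\otimes A_iy_i).$$
Note that $y_i$ has covariance $C_i+\eta I$.

**Lemma B.3.** *We have $\mathrm{OPT}(\mathcal X^0)\ge\mathrm{OPT}_k(\hat X)-O(\sqrt\eta)$. For $R=k^2$, we have $\mathrm{OPT}_k(\mathcal X^R)\ge(1-\varepsilon)\mathrm{GOPT}(\mathcal X)$.*

*Proof.* Use the tree $\tau$ and $f_\ell=\mathbf 1\{\omega=\ell\}$. Given the type, $\mathbb E[f_\ell y_i]=C_ie_\ell$. Also $A_iC_i=U_i-\eta A_i$. Hence
$$m_\ell=\big(z_\ell,\ Z_\ell-P_1\mathbb E_i[v_i\otimes\eta A_ie_\ell]\big).$$
We have $\|\eta A_i\|\le\max_{\lambda\ge0}\frac{\eta\sqrt\lambda}{\lambda+\eta}=\frac{\sqrt\eta}2$. By (3), $m_\ell$ is within $O(\sqrt\eta)$ of $(z_\ell,Z_\ell)$. Lemma B.2 gives the first claim.

Now take a $k$-leaf hierarchy of $\mathcal X^{R'}$ with $R'>k^2$. The Gaussian components of $m_1,\dots,m_k$ are matrices with at most $k$ rows and $R'$ columns. Their rows span at most $k^2$ dimensions of $\mathbb R^{R'}$. The instance is invariant under rotations of $\mathbb R^{R'}$, so we may assume that only the first $k^2$ columns are nonzero. Thus $\mathrm{OPT}_k(\mathcal X^{R'})\le\mathrm{OPT}_k(\mathcal X^R)$, and Lemma A.2 gives the second claim. ∎

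**Lemma B.4.** *The subspace $S$ of Step 4 satisfies $\mathbb E_g\,\mathrm{OPT}_k(\hat X_S)\ge\mathrm{OPT}_k(\mathcal X^R)-O(\eta)$.*

*Proof.* Let $y_{i,r}=U_i^\top g_r+\sqrt\eta\,g'_{i,r}$, with fresh standard Gaussians $g'_{i,r}\in\mathbb R^k$. For fixed $i$, these vectors are independent with covariance $C_i+\eta I$. So $\gamma_{i,r}=P_1(v_i\otimes A_iy_{i,r})$ realizes $\mathcal X^R$. Moreover,
$$\mathbb E[g_r\mid y_{i,1},\dots,y_{i,R}]=A_iy_{i,r}.\tag{4}$$
Take an optimal $k$-leaf hierarchy $(\tau',f)$ of $\mathcal X^R$, with moments $(q',m',b')$ and matrix $B'$. We may take $f$ to be a function of $i,y_{i,1},\dots,y_{i,R}$. For fixed $g$, averaging $f$ over $g'$ gives an assignment of $\hat X$. Call its moments $(q(g),m(g),b(g))$. Then $\mathbb Eq(g)=q'$ and $\mathbb Eb(g)=b'$.

*The masses concentrate.* Functions of two jointly Gaussian vectors have correlation at most the largest canonical correlation of the vectors (Gebelein's inequality; Janson, 1997, Chapter 10). Apply this to $(y_{i,r})_r$ and $(y_{j,r})_r$, using independent copies of $g'$ even when $i=j$. Their canonical correlation is
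$$\|(C_i+\eta I)^{-1/2}U_i^\top U_j(C_j+\eta I)^{-1/2}\|\le\|U_i^\top U_j\|/\eta.$$
Hence $\operatorname{Var}q_\ell(g)\le\mathbb E_{ij}\|U_i^\top U_j\|/\eta\le\eta^2$.

*The quadratic part is retained.* Consider the functions $g\mapsto z+\sum_rZ^{(r)}g_r$, with $z$ in the range of $P_0$ and each $Z^{(r)}$ in the range of $P_1$. They form a subspace $\mathcal L$ of $L^2(g;\mathbb R^d)$, on which the squared norm is $|z|^2+\sum_r|Z^{(r)}|^2$.

The projection of $m_\ell(\cdot)$ onto $\mathcal L$ has coordinates $P_0\mathbb E\,m_\ell(g)$ and $P_1\mathbb E[m_\ell(g)\otimes g_r]$. By (4), these are exactly the components of $m'_\ell$. Every function in $\mathcal L$ takes its value at $g$ in the corresponding subspace $S$. So $P_Sm_\ell(g)$ has the same projection onto $\mathcal L$. Since $B'\succeq0$,
$$\mathbb E_g\sum_{\ell,\ell'}B'_{\ell\ell'}\langle P_Sm_\ell(g),P_Sm_{\ell'}(g)\rangle\ge\sum_{\ell,\ell'}B'_{\ell\ell'}\langle m'_\ell,m'_{\ell'}\rangle.$$
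It follows that $\mathbb E_g\Phi_{\tau'}(q',P_Sm(g),b(g))\ge\mathrm{OPT}_k(\mathcal X^R)$. Replacing $q'$ by $q(g)$ costs $O(\eta)$ in expectation. ∎

**Lemma B.5.** *Step 5 can find a hierarchy of value at least $\mathrm{OPT}_k(X_S)-O(\eta)$ in time $O_{k,\eta}(nd)$.*

*Proof.* We have $\dim S\le k+k^3$, so projecting takes time $O(nd)$. Rescale by $(v,a)\mapsto(\lambda v,\lambda^2a)$ so that $(\mathbb E|P_Sv|)^2+\mathbb E|a|=1$. By (3), this quantity was $O(1)$ before rescaling. If it was zero, any hierarchy will do. The body $K_k(X_S)$ now has constant dimension and constant radius.

For each $\theta$ in an $\eta$-net of the unit sphere, assign every point to a leaf maximizing $\langle\theta_\ell,(1,P_Sv,a)\rangle$. This takes time $O(n)$, and the resulting moments attain the support function at $\theta$. The convex hull of these moment vectors is therefore within $O(\eta)$ of $K_k(X_S)$. Search over all $k$-leaf trees and a constant-size grid of convex combinations. ∎

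### B.3 Proof of Theorem 2.2

On the event of Lemma B.1, Lemmas B.3 and B.4 and the definition of $\rho$ give
$$\begin{aligned}\mathbb E_g\mathrm{OPT}_k(X_S)&\ge(1-\varepsilon)\,\mathrm{GOPT}(\mathcal X)-O(\eta)\\&\ge(1-\varepsilon)\rho\,\mathrm{OPT}(\mathcal X^0)-O(\eta)\\&\ge(1-\varepsilon)^2\rho\,\mathrm{OPT}(X)-O(\sqrt\eta).\end{aligned}$$
The hierarchy from Lemma B.5 is worth at least as much on $X$ as on $X_S$. The event fails with probability at most $\eta$, and then the value is still at least $-1$. By Lemma A.3,
$$\mathbb E\,\mathrm{Adv}/n^3\ge(1-\varepsilon)^2\rho\,\mathrm{OPT}(X)-O\big(\sqrt\eta+d/n+n^{-1/2}\big).$$
Now use $\mathrm{OPT}(X)\ge1/144$ and $\mathrm{Adv}^*\le n^3\mathrm{OPT}(X)$. Choosing $\eta$ small and $C_\varepsilon$ large, and rescaling $\varepsilon$, proves the guarantee. The running time follows from Lemmas B.2 and B.5. ∎

## C Proof of the Matching Hardness

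### C.1 Notation and Proof Outline

The coordinates of our points are Hermite polynomials of one Gaussian vector, projected onto subspaces that encode a 3-SAT formula. Encoding constraints by a subspace follows Briët et al. (2015). Best Separable State was used earlier by Barak et al. (2012) to prove hardness for hypercontractive norms. We need two known results.

**Fact C.1** (Harrow and Montanaro, 2013, Lemmas 6 and 7, applied to the protocol of Aaronson et al., 2009). *Fix $\beta>0$. A 3-SAT formula with $\nu$ clauses can be mapped to an operator $0\preceq M\preceq I$ on $\mathbb C^D\otimes\mathbb C^D$, where $D=2^{\tilde O(\sqrt\nu)}$, in time $\mathrm{poly}(D)$. The maximum of $\langle x\otimes y,M(x\otimes y)\rangle$ over unit vectors is $1$ if the formula is satisfiable, and at most $\beta$ otherwise.*

Let $G$ be a standard Gaussian vector in a Euclidean space $E$. For symmetric tensors $h\in E^{\otimes j}$, let $h\mapsto I_j(h)$ be the linear isometry into $L^2(G)$ with
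$$I_j(e^{\otimes j})=\mathrm{He}_j(\langle e,G\rangle)/\sqrt{j!}\qquad\text{for unit }e.$$
Here $\mathrm{He}_j$ is the Hermite polynomial. Different degrees are orthogonal. Define $\mathrm{flat}(h)$ as the maximum of $\langle h,x\otimes y\rangle$ over $1\le r<j$ and unit tensors $x\in E^{\otimes r}$, $y\in E^{\otimes(j-r)}$.

**Fact C.2** (Nualart and Peccati, 2005; Peccati and Tudor, 2005). *Fix degrees $j_1,\dots,j_s\ge2$. Consider a sequence of orthonormal families $(I_{j_1}(h_1),\dots,I_{j_s}(h_s))$ along which every $\mathrm{flat}(h_c)$ tends to $0$. The families converge to a standard Gaussian vector in law and in all joint moments.*

The usual hypothesis is that the contractions $h\otimes_rh$ tend to zero. For unit $h$, their norms are at most $\mathrm{flat}(h)$. Convergence of moments follows from hypercontractivity.

### C.2 Auxiliary lemmas

**Lemma C.3.** *From $M$ one obtains a real space $H$ of dimension $D^4$ and, for each fixed $j\ge2$, a subspace $W_j$ of the symmetric tensors in $H^{\otimes j}$, with the following properties.*

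- *If the formula is satisfiable, some unit $\sigma\in H$ has $\sigma^{\otimes j}\in W_j$ for all $j$.*
- *Otherwise $\mathrm{flat}(h)\le2\sqrt\beta$ for every unit $h\in W_j$.*

*The projection onto $W_j$ can be computed to any inverse-polynomial accuracy in time $\mathrm{poly}(D)$.*

*Proof.* Let $H$ be the tensor square of the real space of Hermitian $D\times D$ matrices. Then $H\otimes H$ embeds isometrically in $(\mathbb C^D)^{\otimes8}$. Let $M$ act on factors $1$ and $7$. Its quadratic form defines a real symmetric operator $0\preceq M'\preceq I$ on $H\otimes H$.

If $x\otimes y$ has value $1$ under $M$, then $M'$ fixes $\sigma\otimes\sigma$ for $\sigma=xx^*\otimes yy^*$. In the unsatisfiable case, every unit product vector in $H\otimes H$ has value at most $\beta$. This is because its reduced state on factors $1$ and $7$ is a mixture of product states.

Compress $M'\otimes I$ to the symmetric tensors in $H^{\otimes j}$. Choose a threshold in $[1-\beta,1-\beta/2]$ at inverse-polynomial distance from the spectrum. Let $W_j$ be the span of the eigenvectors above it. The first property and the computability follow.

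For the second property, take unit $h\in W_j$, $x\in H^{\otimes r}$ and $y\in H^{\otimes(j-r)}$. Let $\tilde M$ be $M'$ acting on factors $r$ and $r+1$. By symmetry $\langle h,\tilde Mh\rangle\ge1-\beta$, so $|h-\tilde Mh|^2\le\beta$. The reduced state of $x\otimes y$ on these two factors is a mixture of real product states, so $|\tilde M(x\otimes y)|^2\le\beta$. Therefore
$$\langle h,x\otimes y\rangle=\langle h-\tilde Mh,x\otimes y\rangle+\langle h,\tilde M(x\otimes y)\rangle\le2\sqrt\beta.\qquad∎$$

The subspaces $W_j$ treat each degree separately. We therefore encode random bits so that all their parities have the same weight in each degree. The simplex code does this.

Fix $\kappa\ge2$ and let $\Lambda=\mathbb F_2^\kappa\setminus\{0\}$. For $\omega\in\{\pm1\}^\kappa$ write $\chi_\alpha(\omega)=\prod_{c:\alpha_c=1}\omega_c$. For $g\in\mathbb R^\Lambda$ define
$$\omega_c(g)=\prod_{s\in\Lambda:\ s_c=1}\operatorname{sign}(g_s).$$

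**Lemma C.4.** *If $g$ is standard Gaussian, then $\omega(g)$ is uniform. There are weights $\mu_j\ge0$ for $j\ge2$, with sum $1$, such that for all $\alpha\in\Lambda$,*
$$\chi_\alpha(\omega(g))=\sum_{j:\ \mu_j>0}\sqrt{\mu_j}\,I_j(c_{j,\alpha}).$$
*For each $j$ in this sum, the tensors $(c_{j,\alpha})_{\alpha\in\Lambda}$ are orthonormal.*

*Proof.* We have $\chi_\alpha(\omega(g))=\prod_{s:\langle\alpha,s\rangle=1}\operatorname{sign}(g_s)$. This has mean zero for $\alpha\ne0$, so $\omega$ is uniform.

Each product involves exactly $2^{\kappa-1}\ge2$ coordinates. The products thus differ only by a permutation of coordinates. They have the same weight in every Hermite degree, and no weight in degrees $0$ and $1$.

Every Hermite component of the product is odd in the coordinates it involves and even in the others. These coordinate sets differ for different $\alpha$, which gives orthogonality. ∎

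**Lemma C.5.** *Fix $\varepsilon,C>0$. Given an instance $Y$ that is uniform on $n_0$ points, one can compute in polynomial time a list of $n\ge d^C$ unit vectors in $\mathbb R^d$ and a scale $\Delta>0$ with $|\mathrm{Adv}^*/\Delta-\mathrm{OPT}(Y)|\le\varepsilon\,\mathrm{OPT}(Y)$.*

*Proof.* Scale so that $N(Y)=\Theta(1)$ for the analysis. Let $\Gamma=\max(|v|^2+|a|)=O(n_0^2)$. Replace each point by the $2L$ vectors
$$\big(v,\ \pm\sqrt{\Gamma-a-|v|^2}\;e_r\big),\qquad r=1,\dots,L.$$
These vectors are centered and have squared norm $\Gamma-a$. So their instance has the same variable $a$. The new coordinates raise the value of a hierarchy by an amount in $[0,2\Gamma/L]$, which is negligible for polynomially large $L$.

Duplicate all points until $n$ is a large enough polynomial. By Lemmas A.1–A.3, $\mathrm{Adv}^*/n^3$ is then as close to $\mathrm{OPT}(Y)$ as we need.

Finally map each vector $x$ to $(\lambda x,\sqrt{1-\lambda^2|x|^2})$. Each distance $d_{ij}$ becomes $\lambda^2(d_{ij}+O(\lambda^2\Gamma^2))$. Take $\lambda$ polynomially small and $\Delta=\lambda^2n^3$. ∎

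### C.3 Proof of Theorem 3.1

**Choosing the template.** Fix a small $\eta>0$ and a template with $\mathrm{OPT}(\mathcal X^0)=1$ and $\mathrm{GOPT}(\mathcal X)\le\rho+\eta$.

Both quantities are stable under small $L^2$ perturbations of the template. To see this, take two coupled templates and couple their Gaussians with the same joint covariance given the types. The $R$ Gaussian blocks are conditionally independent and centered. So for every $R$,
$$\|v-v'\|_*^2\le\mathbb E|u-u'|^2+\mathbb E|\xi-\xi'|^2.$$
Likewise $\|v\|_*$ is bounded independently of $R$, and (2) applies.

At a cost of $\eta$ in each quantity, we may therefore assume that the type is uniform, that all data are rational, and that $\xi_i$ is a function of a uniform $\omega\in\{\pm1\}^\kappa$ with $\kappa\ge2$. Its Fourier expansion gives
$$\xi_i=\sum_{\alpha\in\Lambda}\hat\xi_i(\alpha)\chi_\alpha(\omega),\qquad\Sigma_i=\sum_{\alpha\in\Lambda}\hat\xi_i(\alpha)\hat\xi_i(\alpha)^\top.\tag{5}$$
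Choose a finite set $J$ of degrees with positive weights and $\sum_{j\in J}\mu_j\ge1-\eta$.

**The instance.** Let $G=(G_s)_{s\in\Lambda}\in\mathbb R^\Lambda\otimes H$. For $h\in W_j$, view $c_{j,\alpha}\otimes h$ as a symmetric tensor of order $j$ over $\mathbb R^\Lambda\otimes H$. Define the vector $F_{j,\alpha}(G)\in W_j$ by
$$\langle F_{j,\alpha}(G),h\rangle=I_j(c_{j,\alpha}\otimes h)\qquad\text{for all }h\in W_j.$$
The instance $Y$ has points $(i,G)$ with
$$a=a_i,\qquad v=\Big(u_i,\ \Big(\sum_{\alpha\in\Lambda}\hat\xi_i(\alpha)\otimes F_{j,\alpha}(G)\Big)_{j\in J}\Big).$$

To make $Y$ finite, fix a large constant $t\ge2\max J$. For every sufficiently large size, some multiset of reals of that size has the same first $t$ moments as $\mathcal N(0,1)$ (Seymour and Zaslavsky, 1984). Take the size to be a power of two. The entries can be taken algebraic, since they solve polynomial equations with rational coefficients.

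Let the coordinates of $G$ be $t$-wise independent and uniform on this multiset. The standard construction has $\mathrm{poly}(D)$ equally likely outcomes. Every polynomial in $G$ of degree at most $t$ has its Gaussian expectation. In particular, $Y$ is centered. By (2), it suffices to compute $Y$ to inverse-polynomial accuracy.

**Satisfiable formulas.** Take a hierarchy $(\tau,f(i,\omega))$ of $\mathcal X^0$ with value $1-O(\eta)$. On $Y$, use the assignment $f(i,\omega(g))$, where $g_s=\langle G_s,\sigma\rangle$.

The polynomial $I_j(c\otimes\sigma^{\otimes j})$ evaluated at $G$ equals $I_j(c)$ evaluated at $g$. This is immediate for $c=e^{\otimes j}$ and extends by linearity.

Suppose first that $g$ is exactly Gaussian. Then $q$, $b$ and the $u$-component of $m$ are the same as in $\mathcal X^0$. By Lemma C.4, the component of $m_\ell$ in $\mathbb R^p\otimes\sigma^{\otimes j}$ is
$$\mathbb E_i\sum_\alpha\hat\xi_i(\alpha)\,\mathbb E_g[f_\ell\,I_j(c_{j,\alpha})]=\sqrt{\mu_j}\;\mathbb E_i\sum_\alpha\hat\xi_i(\alpha)\,\mathbb E_\omega[f_\ell\,\chi_\alpha]=\sqrt{\mu_j}\;\mathbb E[f_\ell\,\xi_i].$$
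These components recover at least a $1-\eta$ fraction of the quadratic part due to $\xi$. All other components contribute nonnegatively. So the value is at least $1-O(\eta)$.

In the finite instance, $g$ has a fixed dimension and Gaussian moments up to order $t$. It converges in law to a Gaussian as $t\to\infty$, uniformly in $D$ and $\sigma$. The map $\omega(\cdot)$ is continuous almost everywhere, and each $I_j(c_{j,\alpha})$ has second moment $1$. So the expectations above converge to their Gaussian values. For a large constant $t$ we get $\mathrm{OPT}(Y)\ge1-O(\eta)$.

**Unsatisfiable formulas.** Take $k$ from Lemma A.2 with accuracy $\eta$. We claim that $\mathrm{OPT}_k(Y)\le\mathrm{GOPT}(\mathcal X)+\eta$ once $\beta$ is small and $t$ is large, whatever the formula. Suppose not, and take counterexamples with $\beta\to0$ and $t\to\infty$.

In each counterexample fix an optimal $k$-leaf hierarchy. The components of $m_1,\dots,m_k$ in $\mathbb R^p\otimes W_j$ lie in $\mathbb R^p\otimes W'_j$ for some $W_j'\subseteq W_j$ of dimension at most $pk$. Pass to a subsequence on which these dimensions are constant.

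Let $Y'$ be the projection of $Y$ onto these subspaces and the $u$-coordinates. Then $\mathrm{OPT}_k(Y')=\mathrm{OPT}_k(Y)$. In orthonormal bases $(h_{j,r})_r$ of the spaces $W'_j$, the vector of $Y'$ is
$$\Big(u_i,\ \Big(\sum_\alpha\hat\xi_i(\alpha)\,I_j(c_{j,\alpha}\otimes h_{j,r})\Big)_{j,r}\Big).$$

The variables $I_j(c_{j,\alpha}\otimes h_{j,r})$ are orthonormal. Each flattening of $c_{j,\alpha}\otimes h_{j,r}$ into a matrix is a Kronecker product of flattenings. Hence
$$\mathrm{flat}(c_{j,\alpha}\otimes h_{j,r})\le\mathrm{flat}(h_{j,r})\le2\sqrt\beta.$$
By Fact C.2, their joint moments under Gaussian $G$ converge to those of independent standard Gaussians. Each fixed moment is the same under the finite distribution once $t$ is large. The method of moments then gives convergence in law under the finite distribution.

By (5), $Y'$ converges in law, with bounded second moments, to $\mathcal X^R$ with $R=\sum_j\dim W'_j$. If this sum is zero, the limit is instead a projection of $\mathcal X^1$. In both cases $\lim\mathrm{OPT}_k(Y')\le\mathrm{GOPT}(\mathcal X)$, a contradiction. Therefore $\mathrm{OPT}(Y)\le\rho+O(\eta)$.

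**Conclusion.** Apply Lemma C.5 with accuracy $\eta$. In time $2^{\tilde O(\sqrt\nu)}$ we obtain unit vectors with $\mathrm{Adv}^*/\Delta\ge1-O(\eta)$ if the formula is satisfiable, and $\mathrm{Adv}^*/\Delta\le\rho+O(\eta)$ otherwise. For $\eta\ll\varepsilon$, evaluating the tree returned by a $(\rho+\varepsilon)$-approximation separates the two cases. An algorithm with this ratio in expectation reaches $(\rho+\varepsilon/2)\mathrm{Adv}^*$ with probability at least $\varepsilon/2$, so we repeat it. ∎

## D Proofs of the Explicit Bounds

### D.1 Proof of Theorem 4.1

**Lower bound.** Fix a template and let $V$ be the optimum of the instance $(u_i,a_i)$. Let the unit vector $\theta$ attain $\lambda=\max_\theta\mathbb E_i\sqrt{\theta^\top\Sigma_i\theta}$. Since $\|\xi\|_*\le\lambda$, we have $\mathrm{OPT}(\mathcal X^0)\le V+\lambda^2$. Also $\mathrm{GOPT}(\mathcal X)\ge V$.

On $\mathcal X^R$, use the complete binary tree of depth $R$ that splits at level $r$ by the sign of $\langle\theta,\gamma_{i,r}\rangle$, with ties split evenly. Every type is spread uniformly over the leaves, so the linear part vanishes.

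A node $C$ of depth $j$ has mass $2^{-j}$. In each of the first $j$ Gaussian blocks, $m(C)$ has component $\pm2^{-j}\sqrt{2/\pi}\,\lambda$ along $\theta$. By (1),
$$\mathrm{GOPT}(\mathcal X)\ge\frac2\pi\lambda^2\sum_{j\ge1}j4^{-j}=\frac8{9\pi}\lambda^2.$$
Hence $\mathrm{OPT}(\mathcal X^0)\le(1+\frac{9\pi}8)\mathrm{GOPT}(\mathcal X)$, and $\rho\ge\frac8{8+9\pi}$.

**Padding.** For a centered random vector $x$, let $\mathrm{Cl}_k(x)=\max_f\sum_{\ell\le k}|\mathbb E[f_\ell x]|^2$. By convexity, the maximum is attained by a partition. Define an instance $X$ with $a=0$, in which $v=kx$ with probability $1/k$ and $v=0$ otherwise. Then
$$(1-\tfrac1k)\,\mathrm{Cl}_k(x)\le\mathrm{OPT}(X)\le(1-\tfrac1k)^{-1}\mathrm{Cl}_k(x).\tag{6}$$
For the left inequality, peel off the $k$ parts one at a time and keep the padding at the bottom. Each part has a sibling of mass at least $1-1/k$, so (1) applies.

For the right inequality, condition on $z$ in (1) to get $\mathrm{OPT}(X)\le\sup_{k'}\mathrm{Cl}_{k'}(x)$. Merging $k'$ parts randomly into $k$ parts keeps a $1-1/k$ fraction of the sum in expectation.

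**Upper bound.** Take $x=\sqrt k\,(e_\omega-\mathbf 1/k)$ with $\omega$ uniform on $\{1,\dots,k\}$. Then $\mathrm{Cl}_k(x)\ge1-1/k$, and $x$ has identity covariance on $\mathbf 1^\perp$. Its padded instance is $\mathcal X^0$ for a template with two types and $u=0$. The corresponding $\mathcal X^R$ is the padded instance of a standard Gaussian vector $g$.

The propeller theorem states that $\mathrm{Cl}_k(g)\le\frac9{8\pi}$ in every dimension (OpenAI, 2026a; Heilman, 2026, Theorem 1.1). By (6), $\rho\le\frac9{8\pi}(1-\frac1k)^{-3}$. Let $k\to\infty$.

**NP-hardness.** For $k\ge3$ and $x$ uniform on a given centered list, it is NP-hard to approximate $\mathrm{Cl}_k(x)$ within any ratio above $\frac9{8\pi}(1-\frac1k)^{-1}$. This is the reduction of Khot and Naor (2009) combined with OpenAI (2026a, 2026b); see Heilman (2026, Theorem 1.3). Apply (6) with large $k$, and then Lemma C.5. ∎

### D.2 Proof of Proposition 4.2

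A cut with $q_1=\frac12+\delta$ has total distance
$$2n^2\big(|m_1|^2+\delta b_1+q_1q_2\,\mathbb E|v|^2\big).$$
A maximum cut therefore maximizes the function $\Psi$ of Lemma A.1 among integral assignments. It also does so among fractional ones, because $\Psi$ is convex and the polytope $\{f\in[0,1]^n:\sum_if_i=q_1n\}$ has integral vertices. Its value is thus $\Omega_\delta(N(X))$. Lemma A.3 gives the first claim.

For the second claim, let $d$ and $n\gg d$ be powers of two. Put half of the points at the origin and divide the rest equally among $\pm e_1,\dots,\pm e_d$. Then $\mathbb E|a|=\frac12$, so $\mathrm{Adv}^*=\Omega(n^3)$ by Lemmas A.1 and A.3.

In a perfectly balanced tree all entries of $Bq$ are equal, so the linear part is zero. By the identity in the proof of Lemma A.3, the advantage of such a tree is at most $n^3\|v\|_*^2=n^3/(4d)$. ∎
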